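# A one-barrier proof of the comparison theorem for regime-switching dam-reservoir control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimality equation of Yoshioka and Yoshioka for a dam-reservoir system is a weakly coupled system with a state constraint and a discontinuous cost. We give a short, self-contained proof of its comparison theorem, based on one auxiliary function with a barrier. For the steady equation, under the model's assumptions of a positive discount rate and sufficient outflow capacity, semicontinuous sub- and super-solutions are ordered at every interior point. They are ordered at an endpoint too if the sub-solution is continuous there, and an example shows that an endpoint condition is unavoidable. For the finite-horizon equation with a continuous discharge cost and a smoothly moving target range, we prove comparison for continuous sub-solutions. Each equation therefore has at most one continuous constrained viscosity solution.

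**Keywords**

Dam-reservoir system; Regime switching; State constraint; Discontinuous Hamiltonian; Comparison theorem

# 1. Introduction

The operator of a dam must keep the stored water within a desirable range while releasing enough for the river downstream. Yoshioka and Yoshioka [1] modeled this task as a control problem with a Markov-chain inflow. Their main theorem (Proposition 2 of [1]) is a comparison theorem, which shows that the optimality equation has at most one constrained viscosity solution. Doubling the variables [2] does not apply directly, for two reasons. A sub-solution satisfies no inequality when the reservoir is empty or full, and the cost jumps at both ends of the desirable range.

Each obstacle has been studied before. Soner [3] handled state constraints by shifting one of the doubled variables into the domain, and Katsoulakis [4] treated second-order equations. Capuzzo-Dolcetta and Lions [5] used dilations of star-shaped domains; a recent short proof in this setting is Theorem A.3 of Bozorgnia et al. [6]. Tourin [7], Soravia [8], and Deckelnick and Elliott [9] proved comparison theorems for discontinuous costs, and Calder [10] presents the corresponding shift argument for Lipschitz solutions. Hamamuki and Misu [11] applied scaling to discontinuous source terms. Much more general discontinuities are treated by Barles and Chasseigne [12].

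The proof in [1] separates five cases, each with its own auxiliary function. Four of the cases refer to proofs in [4] and [10]. A proof by the usual shift also needs two preparations. Firstly, some continuity of the sub-solution must be assumed or established. Secondly, that continuity must be used to estimate the penalty, in order to show that the shifted point lands on the intended side.

The objective of this paper is to remove the cases and both preparations. If the desirable range is $[a,b]$, we compare the super-solution at $v$ with the sub-solution at

$$x=(1-\varepsilon)v+\varepsilon z,\qquad a<z<b .$$

This point is never an endpoint of the domain, and it lies in $(a,b)$ whenever $v\in[a,b]$. A barrier confines $z$ to $(a,b)$, so both obstacles disappear for every $\varepsilon\in(0,1)$. No localization or penalty estimate is needed.

The contraction descends from [3, 5], and its use for a jump is close in spirit to [11]. Maximizing over the regimes is standard for monotone systems [13], and so is bounding slopes by coercivity [12]. Our contribution is to make the center $z$ a variable confined by a barrier, so that one maximization treats the constraint and the jumps for merely semicontinuous functions.

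One correction is necessary. Proposition 2 of [1] is stated for semicontinuous functions on the closed interval, although its proof invokes continuity at the endpoints. Read literally, the statement fails there (Remark 2). We prove it with no additional hypothesis at interior points, and for the interior upper limit of the sub-solution at the endpoints. This contains the full statement for continuous functions.

Section 2 recalls the model. Section 3 proves the steady theorem, and then the finite-horizon version for continuous sub-solutions, whose proof is omitted in [1]. Section 4 concludes the paper.

# 2. Mathematical model

## 2.1 Water balance dynamics

We follow the setting of [1]. The inflow regime $\alpha_t$ is a Markov chain on $J=\{0,\dots,I\}$ with switching rates $\lambda_{ij}\ge0$, and the inflow in regime $i$ is $Q_i$. The water volume $V_t\in\Omega=[0,\bar V]$ obeys

$$\mathrm dV_t=\big(Q_{\alpha_t}-q_t+\varpi(t,V_t)\big)\mathrm dt, \tag{1}$$

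where $q_t\in A=[\underline q,\bar q]$ is the outflow and $\varpi$ is Lipschitz continuous. At $v=0,\bar V$, only those outflows that do not drive the volume out of $\Omega$ are admitted. The admissible set $A(v)$ thus satisfies $A(v)\subset A$, with equality in $\mathring\Omega=(0,\bar V)$. The capacity assumption of [1] says that, for some $\kappa>0$,

$$\underline q+\kappa\le Q_i+\varpi(t,v)\le\bar q-\kappa\quad\text{for all } t,v,i. \tag{2}$$

## 2.2 Objective function and the optimality equation

The operator minimizes the expected integral of $f+g$, discounted at a rate $\delta\ge0$. The discharge cost $f(t,q,i)\ge0$ is continuous in $(t,q)$; its particular form in [1] plays no role here. The volume cost is

$$g(t,v)=y\,\chi_{\{v\notin[a_t,b_t]\}},\qquad y>0,\quad 0<a_t<b_t<\bar V,$$

where $a_t,b_t$ are of class $C^1$. It is lower semicontinuous, and its upper semicontinuous envelope is $g^*=y\chi_{\{v\notin(a_t,b_t)\}}$. For a family of functions $u=\{u_j\}_{j\in J}$, set

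$$L_iu=\delta u_i+\sum_{j\ne i}\lambda_{ij}(u_i-u_j),\qquad h_i(t,v,p)=\max_{q\in A}\big\{(q-Q_i-\varpi(t,v))p-f(t,q,i)\big\}. \tag{3}$$

The Hamiltonian $H$ of [1] is $L_iu+h_i-g$, except that the maximum is taken over $A(v)$. For a horizon $T<\infty$, the optimality equation is

$$-\partial_t\Phi_i+H=0\ \text{ in }[0,T)\times\Omega\times J,\qquad \Phi_i(T,\cdot)=0. \tag{4}$$

When the data do not depend on time and $\delta>0$, we drop $t$ from the notation and consider the steady equation

$$H=0\ \text{ in }\Omega\times J. \tag{5}$$

The functions $h_i$ are continuous. Choosing $q=\bar q$ or $q=\underline q$ in (3) and using (2) gives

$$h_i\ge\kappa|p|-\max f. \tag{6}$$

# 3. Mathematical analysis

## 3.1 Constrained viscosity solutions

All functions are real-valued. We write $p\in D^+u(x)$ if $u-\eta$ has a local maximum at $x$, relative to the domain of $u$, for some $\eta$ that is $C^1$ near $x$ and has gradient $p$ there. Local minima define $D^-u(x)$.

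Sub- and super-solutions are defined through the lower and upper semicontinuous envelopes of $H$. These are $H_*=L_iu+h_i-g^*$ for $v\in\mathring\Omega$, and $H^*=L_iu+h_i-g$ for all $v\in\Omega$. The definitions of [1] therefore read as follows.

*Definition 1*

*A family $\varphi$ of upper semicontinuous functions on $\Omega$ is a sub-solution of (5) if*

$$L_i\varphi(x)+h_i(x,p)\le g^*(x)\qquad\big(i\in J,\ x\in\mathring\Omega,\ p\in D^+\varphi_i(x)\big). \tag{7}$$

*A family $\psi$ of lower semicontinuous functions on $\Omega$ is a super-solution of (5) if*

$$L_i\psi(v)+h_i(v,p)\ge g(v)\qquad\big(i\in J,\ v\in\Omega,\ p\in D^-\psi_i(v)\big). \tag{8}$$

*A constrained viscosity solution is a continuous family that is both.*

*Definition 2*

*For (4), the functions are defined on $[0,T]\times\Omega$. The inequalities (7) and (8) are required for $0\le t<T$, with gradients $(\tau,p)$ and with $-\tau$ added to the left-hand sides. In addition, $\varphi_i(T,\cdot)\le0\le\psi_i(T,\cdot)$.*

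*Remark 1*

In [1], the coupling terms are evaluated on a test family $\{\eta_j\}$ that lies above $\varphi$ near the point and touches it in regime $i$. This is equivalent to (7). Indeed, $H$ is non-increasing in the entries $j\neq i$, and one may take the constants $\eta_j=\varphi_j(x)+\gamma$ and let $\gamma\downarrow0$. The same applies to (8).

## 3.2 Comparison theorem

*Proposition 1*

*Assume $\delta>0$ and (2). Let $\varphi$ be a sub-solution and $\psi$ a super-solution of (5). Then, for every $j\in J$,*

$$\varphi_j\le\psi_j\ \text{ in }\mathring\Omega,\qquad \limsup_{\mathring\Omega\ni x\to w}\varphi_j(x)\le\psi_j(w)\ \text{ for }w=0,\bar V. \tag{9}$$

*In particular, $\varphi_j\le\psi_j$ on all of $\Omega$ if $\varphi_j$ is continuous at the two endpoints, and (5) has at most one constrained viscosity solution.*

**(Proof of Proposition 1)**

By semicontinuity, $\varphi$ is bounded above and $\psi$ is bounded below. If $\varphi_i(x)\ge r$, then $L_i\varphi(x)\ge\delta r+\sum_{j\ne i}\lambda_{ij}(r-\max\varphi_j)$. Hence (6) and (7) give a constant $P(r)$ such that

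$$x\in\mathring\Omega,\quad \varphi_i(x)\ge r,\quad p\in D^+\varphi_i(x)\quad\Longrightarrow\quad|p|\le P(r). \tag{10}$$

Set $B(z)=1/((z-a)(b-z))$. For $0<\varepsilon<1$, consider

$$F(i,v,z)=\varphi_i\big((1-\varepsilon)v+\varepsilon z\big)-\psi_i(v)-\varepsilon B(z)\quad\text{on }J\times\Omega\times(a,b). \tag{11}$$

This function is upper semicontinuous and tends to $-\infty$ uniformly as $z\to a,b$, so it has a maximizer $(i,v,z)$. Put

$$x=(1-\varepsilon)v+\varepsilon z,\qquad p=B'(z),\qquad d=\varphi_i(x)-\psi_i(v)\ge\max F.$$

Since $a<z<b$, we have $x\in\mathring\Omega$, and $v\in[a,b]$ implies $x\in(a,b)$. Thus $g^*(x)\le g(v)$.

Regard $z=(x-(1-\varepsilon)v)/\varepsilon$ as a function of $x$ and $v$. Maximality in $x$ gives $p\in D^+\varphi_i(x)$, and maximality in $v$ gives $(1-\varepsilon)p\in D^-\psi_i(v)$. Maximality in $i$ gives $\varphi_j(x)-\psi_j(v)\le d$ for all $j$. Subtracting (8) from (7), we obtain

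$$\delta d\le L_i\varphi(x)-L_i\psi(v)\le h_i\big(v,(1-\varepsilon)p\big)-h_i(x,p). \tag{12}$$

Whenever $d>0$, we have $\varphi_i(x)\ge\min\psi$, so (10) bounds $p$ independently of $\varepsilon$. Also $|x-v|\le\varepsilon\bar V$. Since $h_i$ is uniformly continuous on compact sets, (12) yields $\limsup_{\varepsilon\downarrow0}d\le0$. As $F(j,w,c)\le d$, we conclude that

$$\limsup_{\varepsilon\downarrow0}\varphi_j\big(w+\varepsilon(c-w)\big)\le\psi_j(w)\qquad\big(j\in J,\ w\in\Omega,\ a<c<b\big). \tag{13}$$

This proves the endpoint assertion in (9). If $\varphi$ is continuous, it proves the whole proposition.

For semicontinuous $\varphi$, suppose that $\varphi_j(w)>\psi_j(w)$ at some $w\in\mathring\Omega$. Choose $c\in(a,b)$ with $c\ne w$, say $c>w$; the other choice is its mirror image. By (13), $\limsup_{x\downarrow w}\varphi_j(x)<\varphi_j(w)$. For large $k$, a maximizer $x_k$ of $\varphi_j(x)+kx$ on $[0,w]$ satisfies $x_k>0$ and $\varphi_j(x_k)\ge\varphi_j(w)$. It is a local maximizer in $\Omega$ even if $x_k=w$, because $\varphi_j$ jumps down to the right of $w$. Hence $-k\in D^+\varphi_j(x_k)$, which contradicts (10) once $k>P(\varphi_j(w))$. □

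*Remark 2*

The upper limit in (9) cannot be replaced by $\varphi_j(w)$ in general. Set $K=(y+\max f)/\delta$. By (6), $\psi_j\equiv K$ is a super-solution. The family $\varphi_j=(K+1)\chi_{\{v=0\}}$ is upper semicontinuous and vanishes in $\mathring\Omega$. It is a sub-solution because $h_j(x,0)\le0$, and yet $\varphi_j(0)>\psi_j(0)$. By Proposition 1, such an upward spike at an endpoint is the only way in which comparison can fail.

## 3.3 Time-dependent problem

The same contraction applies to (4). Here (6) no longer bounds the slope, because the time derivative may be large. We therefore replace the barrier with a quadratic penalty and use continuity of the sub-solution.

*Proposition 2*

*Let $T<\infty$ and $\delta\ge0$, with $f$ continuous, $\varpi$ Lipschitz continuous, and $a_t,b_t$ of class $C^1$. If $\varphi$ is a continuous sub-solution and $\psi$ is a super-solution of (4), then $\varphi_j\le\psi_j$ on $[0,T]\times\Omega$ for all $j\in J$. In particular, (4) has at most one constrained viscosity solution.*

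**(Proof of Proposition 2)**

Otherwise, there is $\gamma>0$ such that $M=\max_{j,t,v}\{\varphi_j-\psi_j-\gamma(T-t)\}>0$. Set $c_t=(a_t+b_t)/2$. For $0<\varepsilon<1$, maximize

$$G=\varphi_i(s,x)-\psi_i(t,v)-\gamma(T-t)-\sigma^2-z^2,\qquad \sigma=\frac{s-t}{\varepsilon},\quad z=\frac{x-(1-\varepsilon)v}{\varepsilon}-c_t, \tag{14}$$

over $i\in J$ and $(s,x),(t,v)\in[0,T]\times\Omega$. Compare a maximizer with the point that has the same $(i,t,v)$ and $\sigma=z=0$. This gives

$$\sigma^2+z^2\le\varphi_i(s,x)-\varphi_i(s-\varepsilon\sigma,x-\varepsilon z).$$

So $\sigma$ and $z$ are bounded, and they tend to zero as $\varepsilon\downarrow0$ by uniform continuity of $\varphi$. In particular, $|s-t|+|x-v|=O(\varepsilon)$.

Taking $\sigma=z=0$ at a point that attains $M$ shows that $d=\varphi_i(s,x)-\psi_i(t,v)\ge M/2$ for small $\varepsilon$. Then $s,t<T$ for small $\varepsilon$, since otherwise compactness, semicontinuity and the terminal inequalities would give $M/2\le0$.

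Let $\ell$ be a Lipschitz constant of $a_t$ and $b_t$, and let $\rho=\min_t(b_t-a_t)/2$. For small $\varepsilon$ we have $|z|+\ell|\sigma|<\rho$, so $x=(1-\varepsilon)v+\varepsilon(c_t+z)\in\mathring\Omega$. If $v\in[a_t,b_t]$, then

$$\min\{x-a_s,\ b_s-x\}\ge\varepsilon(\rho-|z|-\ell|\sigma|)>0.$$

Thus $g^*(s,x)\le g(t,v)$. With $p=2z/\varepsilon$, maximality gives

$$(2\sigma/\varepsilon,\ p)\in D^+\varphi_i(s,x),\qquad\big(\gamma+2\sigma/\varepsilon+2zc_t',\ (1-\varepsilon)p\big)\in D^-\psi_i(t,v).$$

Subtracting the two viscosity inequalities as in (12), we get

$$\gamma\le\gamma+\delta d\le-2zc_t'+h_i\big(t,v,(1-\varepsilon)p\big)-h_i(s,x,p). \tag{15}$$

By (3) and the Lipschitz continuity of $\varpi$, the difference of the last two terms is at most

$$C\varepsilon|p|+\max_{q\in A}|f(s,q,i)-f(t,q,i)|,$$

with $C$ independent of $\varepsilon$. Since $\varepsilon|p|=2|z|\to0$, (15) gives the contradiction $\gamma\le0$. □

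*Remark 3*

When the range moves, continuity of $\varphi$ cannot be dropped, even at interior points. Take $\delta=0$, $\lambda_{ij}=0$, $\varpi=0$ and $y>K:=\max f$. Let $a_t=a_0+\beta_0t$, where $\beta_0=Q_0-\underline q$ and $T$ is small. Set

$$\varphi_0=y(T-t)\chi_{\{v\le a_t\}},\qquad\varphi_j=0\ \ (j\ge1),\qquad\psi_j=\big(K+y\chi_{\{v\ne a_t\}}\big)(T-t).$$

No velocity $\beta=Q_0-q$ with $q\in A$ leaves the set $\{v\le a_t\}$ forward in time. On that set, every $(\tau,p)\in D^+\varphi_0$ therefore satisfies $\tau+\beta p\ge-y=-g^*$. Elsewhere $\varphi_0$ vanishes locally, so $\varphi$ is a sub-solution.

By (2), the velocities $0$ and $\beta_0$ are available in every regime. Every $(\tau,p)\in D^-\psi_j$ satisfies $\tau\le-K-y$ off the line $v=a_t$, and $\tau+\beta_0p\le-K$ on it. So $\psi$ is a super-solution. Nevertheless, $\varphi_0(0,a_0)=yT>KT=\psi_0(0,a_0)$.

# 4. Conclusions

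The steady comparison theorem of [1], with the necessary correction at the endpoints, follows from the single auxiliary function (11). Convex combination with a point of $(a,b)$ avoids the boundary and the unfavorable side of each jump at once. Besides this geometry, the proof uses only the positive discount rate, the monotone coupling, and the continuity and coercivity of $h_i$. A quadratic variant gives finite-horizon comparison for continuous sub-solutions.

We did not revisit the explicit solution or the numerical results of [1]. Proposition 1 may be useful in the convergence analysis of monotone schemes, whose upper and lower limits are only semicontinuous. Such an analysis would also have to verify consistency and exclude spikes at the endpoints.
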